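\documentclass[aps,pra,twocolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Asymptotic equivalence of sequential parameter tests\\
from the normalization of the posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sequential parameter testing locates a continuous parameter to within a given tolerance by collecting data until all distant values have been ruled out. Morelli \textit{et al.} recently proposed three such tests and derived their asymptotic equivalence from a Laplace principle for integrated likelihoods. In this article, we obtain that principle from a single integral, which expresses the fact that posterior densities are normalized. The argument needs no approximate maximizer, level set, or auxiliary small parameter, and it applies unchanged to regions that move with the data. It gives the equivalence of the tests and their almost-sure stopping times under weaker convergence assumptions than before, which now include the covariant phase measurement on a qubit. We also correct the original statements in three places and show by example that each correction is needed.
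\end{abstract}

\maketitle

\section{Introduction}

An experiment can often be ended early if its outcomes are analyzed as they arrive. This observation is the basis of Wald's sequential analysis~\cite{Wald}, in which sampling continues until a likelihood ratio crosses a threshold. When the hypotheses form a continuum, the evidence for a region of parameter space can be measured either by integrating the likelihood over the region or by maximizing it there. It is then important to know whether the choice affects the number of samples.

Morelli \textit{et al.}~\cite{Morelli} met this question in quantum \textit{parameter testing}, where a parameter must be certified up to a tolerance $\delta$. Their \textit{complement test} compares two integrals, their \textit{concentration test} a peak with an integral, and their \textit{twin-peaks test} two peaks. Their main theorem (Theorem~A.1 of Ref.~\cite{Morelli}) is a Laplace principle, stating that an integrated likelihood has the exponential rate of its peak. From it they deduce that the three tests are asymptotically equivalent (their Corollary~1) and obtain the stopping times.

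Laplace's principle is classical~\cite{DZ}, and its upper bound is immediate. The proofs of the lower bound known to us share one pattern: fix a small slack, select a set on which the limiting log-likelihood is within that slack of its maximum, check that the set has positive mass, estimate the integral over it, and finally remove the slack. Reference~\cite{Morelli} selects a neighborhood of an approximate maximizer. The textbook proof that $\|f\|_p\to\|f\|_\infty$ selects a level set~\cite{Rudin}. The literature on posterior consistency~\cite{Schwartz,BSW} combines a level set with Fatou's lemma, as in Lemma~3 of Shalizi~\cite{Shalizi}, whose results are the closest to ours.

These proofs are already short, but none of their steps is necessary. A posterior density integrates to one. A sequence of such densities therefore grows at most polynomially at almost every point, and this statement is the lower bound. The underlying fact about nonnegative functions of unit mean is well known in information theory, where it is applied to the data; see Barron~\cite{Barron}, Lemma~1 of Algoet and Cover~\cite{AC}, and Ref.~\cite{CT}. Our contribution is to apply it to the parameter, with the data held fixed. We have not seen it used in this way, although it is elementary enough that it may have been. The argument also covers regions centered on the running estimate, which the tests require and which Theorem~A.1 does not treat.

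The statements of Ref.~\cite{Morelli} need three corrections. First, for an arbitrary measurable region the supremum in the Laplace principle must be an essential supremum. We prove this exact formula, which contains every valid instance of the original one. Second, the equivalence can fail if the estimate converges to a point at distance exactly $\delta$ from an endpoint of the parameter space. Third, the complement test can stop strictly earlier than the other two when its center is optimized.

We fix the setting in Sec.~\ref{sec:framework} and prove the Laplace principle in Sec.~\ref{sec:laplace}. The equivalence of the tests and their stopping times follow in Secs.~\ref{sec:equivalence} and~\ref{sec:stopping}, and Sec.~\ref{sec:phase} applies them to the phase of a qubit. The appendices treat the optimized complement test and give the counterexamples.

\section{Framework}\label{sec:framework}

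\subsection{The three tests}

The parameter space $\Theta$ is a compact interval $[a,b]$ or a circle, of length $|\Theta|$. It carries a prior density $\pi$, and $\pi(S)$ denotes the prior mass of a set $S$. ``Almost every $\varphi$'' and essential suprema always refer to the prior. For a measurement record $\vec m_n=(m_1,\dots,m_n)$, whose entries may be dependent, we write
\begin{align}
 L_n(\varphi)&:=p(\vec m_n\mid\varphi)=e^{n\ell_n(\varphi)},\\
 I_n(S)&:=\int_S L_n(\varphi)\,\pi(\varphi)\,\dd\varphi .
\end{align}

Let $B_\delta(\vartheta)$ be the set of points of $\Theta$ within distance $\delta>0$ of $\vartheta$, boundary included, and let $B^c_\delta(\vartheta)$ be its complement. We take $2\delta<|\Theta|$, since otherwise one tolerance region covers $\Theta$ and there is nothing to test. Let $\hat\vartheta_n$ be a maximizer of $L_n\pi$, and put $T_n:=B^c_\delta(\hat\vartheta_n)$. The statistics of Ref.~\cite{Morelli} are
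\begin{align}
 \Lambda_n^{\rm comp}(\vartheta)&=
 \frac{I_n(B_\delta(\vartheta))/\pi(B_\delta(\vartheta))}
      {I_n(B^c_\delta(\vartheta))/\pi(B^c_\delta(\vartheta))},\\
 \Lambda_n^{\rm CT}&=\frac{L_n(\hat\vartheta_n)}{I_n(T_n)/\pi(T_n)},\\
 \Lambda_n^{\rm TP}&=\frac{L_n(\hat\vartheta_n)\,\pi(\hat\vartheta_n)}{\sup_{T_n}L_n\pi}.
\end{align}
The concentration (CT) and twin-peaks (TP) tests stop when their statistic reaches $A_\epsilon=(1-\epsilon)/\epsilon$. The complement test with center $\vartheta$ stops when the posterior odds
\begin{equation}
 O_n(\vartheta):=\frac{I_n(B_\delta(\vartheta))}{I_n(B^c_\delta(\vartheta))}
\end{equation}
reach the same threshold.

\subsection{Assumptions}

Reference~\cite{Morelli} assumes that the $\ell_n$ are continuous and that, almost surely, they converge uniformly on the compact set $\Theta$ to a function $\ell$. We need less, namely a continuous $\ell:\Theta\to\mathbb R$ and numbers $\eta_n\to0$ such that
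\begin{itemize}
 \item[(H1)] $\ell_n\le\ell+\eta_n$ on $\Theta$;
 \item[(H2)] for almost every $\varphi$, the values $\ell_n(\varphi)$ are finite and converge to $\ell(\varphi)$.
\end{itemize}
The original assumption gives both, with $\eta_n=\sup_\Theta|\ell_n-\ell|$.

From now on we fix an infinite record satisfying (H1) and (H2). The arguments are deterministic, so their conclusions hold almost surely whenever the assumptions do. We say that a positive sequence $x_n$ has \textit{rate} $r$ if $\frac1n\log x_n\to r$.

\section{The Laplace principle}\label{sec:laplace}

\begin{theorem}[Laplace principle]\label{thm}
For every measurable $S\subset\Theta$ with $0<\pi(S)<\infty$,
\begin{equation}\label{eq:laplace}
 \lim_{n\to\infty}\frac1n\log I_n(S)=\esssup_S\ell .
\end{equation}
\end{theorem}

The lower bound costs no more when the region depends on $n$, so we state it in that form. In the lemma, $n$ may run through any infinite set of positive integers.

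\begin{lemma}\label{lem}
Let $S$ and $S_n$ be measurable sets with $0<I_n(S_n)<\infty$. If each point of $S$ lies in $S_n$ for all large $n$, then
\begin{equation}
 \liminf_n\frac1n\log I_n(S_n)\ge\esssup_S\ell .
\end{equation}
\end{lemma}

\begin{proof}
Add up the posteriors conditioned on the sets $S_n$:
\begin{equation}\label{eq:C}
 C(\varphi):=\sum_n\frac1{n^2}\,
 \frac{L_n(\varphi)\,\mathbf 1_{S_n}(\varphi)}{I_n(S_n)} .
\end{equation}
Integrating term by term gives $\int C\pi\,\dd\varphi=\sum_n n^{-2}<\infty$, so $C$ is finite almost everywhere. No term exceeds the sum, so for $\varphi\in S$ and large $n$,
\begin{equation}
 e^{n\ell_n(\varphi)}\le C(\varphi)\,n^2\,I_n(S_n).
\end{equation}
Taking $\frac1n\log$ and using (H2), we find that $\ell(\varphi)\le\liminf_n\frac1n\log I_n(S_n)$ for almost every $\varphi\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By (H2) and (H1),
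\begin{equation}
 0<I_n(S)\le\pi(S)\,e^{n(\esssup_S\ell+\eta_n)},
\end{equation}
which is the upper bound. Lemma~\ref{lem} with $S_n=S$ is the lower bound.
\end{proof}

Theorem~A.1 of Ref.~\cite{Morelli} has $\sup_S\ell$ on the right of Eq.~\eqref{eq:laplace}. It is therefore true exactly when
\begin{equation}\label{eq:sup}
 \esssup_S\ell=\sup_S\ell .
\end{equation}
This holds if every nonempty relatively open subset of $S$ has positive prior mass, because the sets $S\cap\{\ell>c\}$ are relatively open. The original proof uses this condition tacitly. Appendix~\ref{app:examples} gives a region for which Eq.~\eqref{eq:sup} fails.

\section{Asymptotic equivalence of the tests}\label{sec:equivalence}

We now let $\pi$ be a probability density, bounded by $K$, that gives positive mass to every open interval. Both conditions are implicit in Ref.~\cite{Morelli}. When $L_n$ is continuous and positive, the first is necessary for $L_n\pi$ to have a finite maximum. The second ensures Eq.~\eqref{eq:sup} for open sets and for intervals of positive length, and thus for every region used below.

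Call a center $\vartheta$ \textit{regular} if every point at distance exactly $\delta$ from it lies in the closure of $B^c_\delta(\vartheta)$. All centers on the circle are regular, and so are all centers in $[a,b]$ except $a+\delta$ and $b-\delta$.

\begin{corollary}[Equivalence of the tests]\label{cor:equiv}
For every fixed $\vartheta$,
\begin{equation}\label{eq:fixed}
 \frac1n\log\Lambda_n^{\rm comp}(\vartheta)
 =\sup_{B_\delta(\vartheta)}\ell-\sup_{B^c_\delta(\vartheta)}\ell+o(1).
\end{equation}
If the limit points of $(\hat\vartheta_n)$ are regular, then each of $\Lambda_n=\Lambda_n^{\rm comp}(\hat\vartheta_n)$, $\Lambda_n^{\rm CT}$, $\Lambda_n^{\rm TP}$ satisfies
\begin{equation}\label{eq:moving}
 \frac1n\log\Lambda_n=\ell(\hat\vartheta_n)-\sup_{T_n}\ell+o(1).
\end{equation}
\end{corollary}

\begin{proof}
The prior masses of $B_\delta(\vartheta)$ and $B^c_\delta(\vartheta)$ are positive and continuous in $\vartheta$. They are thus bounded away from zero and affect no rate. Equation~\eqref{eq:fixed} is then Theorem~\ref{thm}, applied twice.

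By compactness, it suffices to prove Eq.~\eqref{eq:moving} along each subsequence on which $\hat\vartheta_n$ converges, say to $\vartheta$. Put $\ell^*:=\max_\Theta\ell$ and $s:=\sup_{B^c_\delta(\vartheta)}\ell$. We show that all three numerators have rate $\ell^*$ and all three denominators have rate $s$.

For the numerators,
\begin{align}
 \frac{I_n(\Theta)}{|\Theta|}
 &\le L_n(\hat\vartheta_n)\pi(\hat\vartheta_n)\le KL_n(\hat\vartheta_n)\nonumber\\
 &\le Ke^{n(\ell(\hat\vartheta_n)+\eta_n)}\le Ke^{n(\ell^*+\eta_n)} .
 \label{eq:num}
\end{align}
Both ends have rate $\ell^*$, the left one by Theorem~\ref{thm}, and hence so does every term. In particular, $\ell(\hat\vartheta_n)\to\ell(\vartheta)=\ell^*$. Points closer than $\delta$ to $\vartheta$ eventually lie in $B_\delta(\hat\vartheta_n)$, so Lemma~\ref{lem} shows that $I_n(B_\delta(\hat\vartheta_n))\le I_n(\Theta)$ has rate $\ell^*$ too.

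For the denominators,
\begin{equation}
 \frac{I_n(T_n)}{|\Theta|}\le\sup_{T_n}L_n\pi
 \le Ke^{n(\sup_{T_n}\ell+\eta_n)} .
\end{equation}
Points of $B^c_\delta(\vartheta)$ eventually lie in $T_n$, so $\liminf\frac1n\log I_n(T_n)\ge s$ by Lemma~\ref{lem}. Conversely, any limit point of a sequence $\varphi_n\in T_n$ is at distance at least $\delta$ from $\vartheta$. By regularity it lies in the closure of $B^c_\delta(\vartheta)$, so $\limsup_n\sup_{T_n}\ell\le s$. Every term therefore has rate $s$, and $\sup_{T_n}\ell\to s$.
\end{proof}

\section{Stopping times}\label{sec:stopping}

Let $\vartheta^*$ be the true parameter. Following Ref.~\cite{Morelli}, we assume that $\hat\vartheta_n\to\vartheta^*$ and that the limiting log-likelihood ratio is the relative entropy rate, $\ell(\vartheta^*)-\ell(\varphi)=D(\vartheta^*\|\varphi)$. Equation~\eqref{eq:num} then gives $\ell(\vartheta^*)=\ell^*$. Define
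\begin{equation}
 R(\vartheta):=\inf_{\varphi\in B^c_\delta(\vartheta)}D(\vartheta^*\|\varphi)
 =\ell^*-\sup_{B^c_\delta(\vartheta)}\ell .
\end{equation}

\begin{corollary}[Stopping times]\label{cor:stop}
Let $\vartheta^*$ be regular, and let $N$ be the stopping time of the twin-peaks test, the concentration test, or the complement test centered at $\vartheta^*$ or at $\hat\vartheta_n$. Then, with $1/0=\infty$,
\begin{equation}\label{eq:stop}
 \lim_{\epsilon\to0}\frac{N}{\log A_\epsilon}=\frac1{R(\vartheta^*)} .
\end{equation}
\end{corollary}

\begin{proof}
Let $Z_n$ be the logarithm of the quantity that the test compares with $A_\epsilon$. The proof of Corollary~\ref{cor:equiv} gives $Z_n/n\to R(\vartheta^*)$. Each $Z_n$ is less than $+\infty$, so $N\to\infty$ as $\epsilon\to0$. Whenever $1<N<\infty$,
\begin{equation}
 Z_{N-1}<\log A_\epsilon\le Z_N .
\end{equation}
If $R(\vartheta^*)>0$, then $N$ is finite and we divide by it. If $R(\vartheta^*)=0$, the second inequality alone gives the claim.
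\end{proof}

As in Ref.~\cite{Morelli}, passing to the mean takes an integrability assumption. If $R(\vartheta^*)>0$ and the family $N/\log A_\epsilon$ is uniformly integrable, then $\mathbb E(N\mid\vartheta^*)\sim\log A_\epsilon/R(\vartheta^*)$.

\section{Phase estimation}\label{sec:phase}

Consider the covariant measurement on copies of $(|0\rangle+e^{i\theta^*}|1\rangle)/\sqrt2$, with a uniform prior and a tolerance smaller than half the circle. The outcomes $\phi_k$ are independent, with density $1+\cos(\phi-\theta^*)$ relative to the uniform distribution. Writing $f_t(x):=\log(1+t+\cos x)$, we have
\begin{equation}
 \ell_n(\theta)=\frac1n\sum_{k=1}^n f_0(\phi_k-\theta).
\end{equation}
This function equals $-\infty$ at the antipode of every outcome. It does not converge uniformly, so Theorem~A.1 of Ref.~\cite{Morelli} does not apply. Our assumptions, however, hold almost surely.

The function $f_0$ is integrable, and its Fourier series begins $-\log2+2\cos x$. The mean of $\ell_n(\theta)$ is therefore $\ell(\theta)=\cos(\theta-\theta^*)-\log2$, as computed in Ref.~\cite{Morelli}. The strong law of large numbers and Fubini's theorem give (H2).

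For (H1), bound $f_0$ above by $f_t$ with $t>0$. The averages $\frac1n\sum_kf_t(\phi_k-\theta)$ are $1/t$-Lipschitz in $\theta$, so the strong law on a countable dense set makes them converge uniformly to their mean. The outcome density is at most $2$, so this mean exceeds $\ell$ by at most twice the average of $f_t-f_0$ over the circle. That average vanishes as $t\downarrow0$, whence $\limsup_n\sup_\theta(\ell_n-\ell)\le0$.

Since $\theta^*$ is the only maximizer of $\ell$, Eq.~\eqref{eq:num} shows that the estimate converges to it. Corollary~\ref{cor:stop} now yields
\begin{equation}
 \frac N{\log A_\epsilon}\longrightarrow\frac1{1-\cos\delta}
 \quad\text{almost surely},
\end{equation}
which is the almost-sure form of the stopping time predicted in Ref.~\cite{Morelli}.

\section{Conclusions}

In this work, we reduced the Laplace principle behind sequential parameter testing to the integrability of the sum in Eq.~\eqref{eq:C}. The same sum handles fixed and data-dependent regions, so the equivalence of the three tests and their stopping times need no further analytic input. Because it uses only pointwise convergence of the log-likelihood, it also applies to measurements on pure states whose likelihood has zeros, such as the covariant phase measurement.

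\appendix

\section{The complement test with an optimized center}\label{app:free}

The complement test of Ref.~\cite{Morelli} may stop at any center, that is, as soon as $\max_\vartheta O_n(\vartheta)\ge A_\epsilon$. We show that Eq.~\eqref{eq:stop} then holds with $R(\vartheta^*)$ replaced by $\bar R:=\sup_\vartheta R(\vartheta)$. No regularity is needed.

The function $\vartheta\mapsto I_n(B^c_\delta(\vartheta))$ is positive and continuous. Let $J_n>0$ be its minimum, attained at $\vartheta_n$, so that
\begin{equation}
 1+\max_\vartheta O_n(\vartheta)=I_n(\Theta)/J_n .
\end{equation}
Comparison with each fixed center and Theorem~\ref{thm} give $\limsup\frac1n\log J_n\le\ell^*-\bar R$. Along any subsequence with $\vartheta_n\to\vartheta$, Lemma~\ref{lem} gives $\liminf\frac1n\log J_n\ge\ell^*-R(\vartheta)\ge\ell^*-\bar R$. Hence $I_n(\Theta)/J_n$ has rate $\bar R$, and the proof of Corollary~\ref{cor:stop} applies with the threshold $1+A_\epsilon$.

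\section{Counterexamples}\label{app:examples}

One model shows that all three corrections are necessary. Take $\Theta=[-1,2]$ and independent tosses of a coin that lands heads with probability $e^{\ell(\varphi)}$, where
\begin{equation}
 \ell(\varphi)=\begin{cases}\varphi/2,&\varphi\le0,\\-\varphi,&\varphi\ge0.\end{cases}
\end{equation}
For $\vartheta^*=0$ every toss is heads, so $\ell_n=\ell$ and $D(0\|\varphi)=-\ell(\varphi)$. Let the prior be proportional to the function that equals $1$ for $\varphi\le0$ and $e^{\varphi-\varphi\log\varphi}$ for $\varphi>0$. It is continuous and positive, and differentiation gives $\hat\vartheta_n=e^{-n}\to\vartheta^*$. All the assumptions of Ref.~\cite{Morelli} are met.

\textit{The essential supremum.} For $S=\{0\}\cup[1,2]$ we have $\sup_S\ell=0$, whereas $I_n(S)=I_n([1,2])$ has rate $-1$.

\textit{Regularity.} For $\delta=1$ the center $0$ is not regular, and
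\begin{equation}
 T_n=[-1,-1+e^{-n})\cup(1+e^{-n},2].
\end{equation}
The supremum of $L_n\pi$ over $T_n$ has rate $-1/2$, set by the first piece. The integrals over the two pieces have rates $-3/2$ and $-1$. Thus $\Lambda^{\rm TP}_n$ has rate $1/2$, while $\Lambda_n^{\rm CT}$ has rate $1$.

\textit{The optimized center.} For $\delta=1/2$ the center $0$ is regular and $R(0)=1/4$, but $\bar R=R(-1/6)=1/3$. The twin-peaks and concentration tests stop after $(4+o(1))\log A_\epsilon$ tosses, and the optimized complement test after $(3+o(1))\log A_\epsilon$.

\end{document}
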